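# On a short proof of the exactness and 2-approximation results for minimum cost input-connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a structurally controllable linear system whose connections from inputs to states carry non-negative costs. One seeks a cheapest subset of these connections that keeps the system structurally controllable, or a cheapest one among the sparsest such subsets. Dey, Balachandran and Chatterjee solved both problems in polynomial time when the state graph has a perfect matching, is strongly connected, or is a rooted tree. For arbitrary systems they gave a 2-approximation for the first problem. We derive all of these results, with the same running times, from one pair of inequalities and the exchange of a single edge. The proof has no separate optimality argument for each class and uses no augmenting paths. It also gives exact solutions whenever no source strongly connected component has a perfect matching.

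*Key words and phrases.* structural controllability, input selection, bipartite matching, approximation.

## 1. Introduction

In a large dynamical network each controller can usually be wired to only a few states, and each wire has a price. A designer must decide which wires to keep. When only the zero pattern of the system is known, the natural requirement is structural controllability [2, 3]. Dey, Balachandran and Chatterjee [1] studied two versions of this decision:

- keep a set of input-connections of least total cost;
- keep as few input-connections as possible, and subject to this pay as little as possible.

Their main result is that both problems are solvable in polynomial time for three classes of systems, and that the first has a 2-approximation for every structurally controllable system. The classes are systems with a perfect matching, strongly connected systems, and rooted trees. In [1] this result is divided among three algorithms and eight separately proved statements, chiefly Theorems 4.3, 4.7 and 4.15. The sparsity arguments there use Berge's augmenting path theorem and a theorem on extending matchings. The sparsity proof for trees is omitted.

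We prove the whole result as one theorem. The solution consists of two parts, each costing at most the optimum, which is the known reason for the factor 2. In each of the three classes one of the parts costs nothing, so the same inequalities give optimality. For sparsity, the exchange of one edge shows that a run of the algorithm with shifted costs is also a valid run for the original costs and for unit costs. The same inequalities then apply to both objectives.

The problems and the earlier work are described in §2, and the classical facts we use are stated in §3. In §4 we state the theorem and read off the results of [1]. Two examples follow in §5, and the proofs are in §6.

## 2. Problem Formulation

We write $\mathbb R^+$ for the non-negative reals and $|T|$ for the size of a finite set $T$.

### 2.1. Model of the linear system

Let $A\in\{0,\star\}^{d\times d}$ and $B\in\{0,\star\}^{d\times m}$ be the zero patterns of the matrices in
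$$\dot x(t)=\bar A x(t)+\bar B u(t).$$
The pair $(A,B)$ is *structurally controllable* if some choice of real values for the entries $\star$ gives a controllable system.

The digraph $G(A,B)$ has state vertices $v_1,\dots,v_d$ and input vertices $u_1,\dots,u_m$. Its edges are the *state-connections* and the *input-connections*, respectively
$$E_A=\{(v_j,v_i)\mid A_{ij}=\star\},\qquad E_B=\{(u_j,v_i)\mid B_{ij}=\star\}.$$
Deleting the input vertices leaves the digraph $G(A)$.

### 2.2. Problem statement

*The pair $(A,B)$ is structurally controllable throughout.* For $F\subseteq E_B$, let $B_F$ be the matrix that retains only the entries of $B$ corresponding to $F$. Call $F$ *feasible* if $(A,B_F)$ is structurally controllable, and let $\mathcal K$ be the family of feasible sets.

A *cost* is a function $c:E_B\to\mathbb R^+$. For any $T\subseteq E_A\cup E_B$ put
$$c(T)=\sum_{e\in T\cap E_B}c(e),$$
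so that state-connections are always free. The unit cost $\mathbf 1$ counts input-connections. Given a cost $w$, the problems of [1] are:

- $(\mathcal P_1)$ minimize $w(F)$ over $F\in\mathcal K$;
- $(\mathcal P_1')$ minimize $|F|$ over $F\in\mathcal K$;
- $(\mathcal P_2)$ minimize $w(F)$ over the solutions of $(\mathcal P_1')$.

A set that solves both $(\mathcal P_1)$ and $(\mathcal P_1')$ also solves $(\mathcal P_2)$.

**Related work:** When the input pattern may be designed freely, sparsest and cheapest designs are found by matching methods [5, 6, 7]. For a prescribed pattern, the closest work is [1] and that of Zhang and Zhou [4]. Our algorithm is Algorithm 3 of [1] with the cost left as a parameter.

The factor 2 comes from bounding the matching and accessibility requirements separately. That argument is due to [4, Theorem 2], where state-connections are also priced, and to [1, Theorem 4.15]. We keep it unchanged. Zhang and Zhou also remark, without proof, that their algorithm has minimum cost if every state has a free self-loop or if the free state-connections form a strongly connected spanning digraph. Their remark does not concern $(\mathcal P_2)$.

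Zhang, Xia and Zhan [8] later treated such problems through integer programming and total unimodularity. They impose a condition on how the inputs meet the source components. They also handle a prescribed bound on $|F|$, which we do not consider.

Lemma 4.3 below is a fact of Mendelsohn–Dulmage type [9], and its content is established in the proofs of [1, Lemmas 4.8 and 4.9]. We prove it by the standard device of choosing an optimum that overlaps a fixed object as much as possible. The contribution of this article is the shorter derivation: this exchange and the two bounds behind the factor 2 replace the other seven proofs in [1].

## 3. Background

A *source strongly connected component* (SSCC) of $G(A)$ is a strongly connected component that no state-connection enters from outside. Let $\mathcal S_1,\dots,\mathcal S_q$ be the SSCCs, and let $E_j$ be the set of input-connections ending in $\mathcal S_j$. The sets $E_1,\dots,E_q$ are pairwise disjoint.

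The bipartite graph $\Gamma(A,B)$ has the inputs and a copy of the states on the left, and a second copy of the states on the right. Each $(a,b)\in E_A\cup E_B$ is regarded as an edge joining $a$ on the left to $b$ on the right. Deleting the inputs leaves $\Gamma(A)$. We say that $\mathcal S_j$ *has a perfect matching* if the subgraph of $\Gamma(A)$ induced by its two copies has one. A *system of distinct representatives* (SDR) is a matching of $\Gamma(A,B)$ that saturates all $d$ right vertices.

**Theorem 3.1** ([2, 3]; in this form, [4, Lemma 1]). *A pair $(A,B')$ is structurally controllable if and only if every state can be reached from an input in $G(A,B')$ and some matching of $\Gamma(A,B')$ saturates every right vertex.*

Every state can be reached from some SSCC, and an SSCC can be entered only by an input-connection. Hence $F\subseteq E_B$ is feasible if and only if

- **(F1)** $F$ meets every $E_j$, and
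- **(F2)** $F$ contains all the input-connections of some SDR.

Since $E_B$ is feasible, every $E_j$ is non-empty and an SDR exists.

As in [1], the running times rest on two standard routines. The SSCCs can be listed in $O(d^2)$ operations [10]. For any cost, the Hungarian method finds a cheapest SDR in $O((d+m)^3)$ operations [11, 12].

## 4. Main Results

The following condition covers all three classes of [1].

**Assumption 4.1.** One of the following holds:

- **(A1)** $\Gamma(A)$ has a perfect matching;
- **(A2)** no SSCC of $G(A)$ has a perfect matching.

> **Algorithm 1.**
>
> *Input:* a structurally controllable pair $(A,B)$ and a cost $c$.
>
> 1. Find an SDR $M$ that is cheapest for $c$, and put $X=M\cap E_B$.
> 2. Form $Y$ by taking one cheapest element from each $E_j$ that is disjoint from $X$.
>
> *Output:* $F^*=X\cup Y$.

Ties may be broken arbitrarily in both steps.

**Theorem 4.2.** *Let $(A,B)$ be structurally controllable. Put $\rho=1$ if Assumption 4.1 holds, and $\rho=2$ otherwise.*

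*(a) For any cost $c$, Algorithm 1 returns in $O((d+m)^3)$ operations a feasible set $F^*$ with*
$$c(F^*)\le\rho\,c(F)\qquad\text{for all }F\in\mathcal K.$$
*Under (A2) the set $Y$ is empty.*

*(b) If $c=w+t\mathbf 1$ for a cost $w$ and a number $t>0$, then*
$$w(F^*)\le\rho\,w(F)\quad\text{and}\quad|F^*|\le\rho\,|F|\qquad\text{for all }F\in\mathcal K.$$
*In particular, under Assumption 4.1 this one set solves $(\mathcal P_1)$, $(\mathcal P_1')$ and $(\mathcal P_2)$.*

Part (a) is proved directly from (F1) and (F2). Part (b) follows from (a) and the next lemma, which does not need Assumption 4.1.

**Lemma 4.3.** *Let $w$ be a cost and $t>0$. An SDR that is cheapest for $w+t\mathbf 1$ is also cheapest for $w$ and for $\mathbf 1$.*

*Remark 4.4.* Polynomial solvability of all three problems under Assumption 4.1 already follows from (a). For $(\mathcal P_1)$ and $(\mathcal P_1')$ take $c=w$ and $c=\mathbf 1$. For $(\mathcal P_2)$ take $c=w+t\mathbf 1$ with $t>w(E_B)$, which orders sets first by size and then by $w$. The lemma is needed only to show that any positive shift works and that one set solves all three problems.

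We now recover the individual statements of [1].

### 4.1. Systems with perfect matching

Suppose that (A1) holds, and take $c=w+\mathbf 1$. The cheapest SDRs are then the perfect matchings of $\Gamma(A)$, so $X=\emptyset$ and Step 1 can be skipped. What remains is to pick a cheapest input-connection into each SSCC. This is Algorithm 1 of [1], and it takes $O(dm)$ operations once the SSCCs are known. By Theorem 4.2(b), the $q$ chosen connections solve all three problems. This gives [1, Lemma 4.2, Theorem 4.3, Proposition 4.4].

### 4.2. Strongly connected systems

If $G(A)$ is strongly connected, it is its own only SSCC. Then (A2) is the negation of (A1), so Assumption 4.1 always holds.

The statements in [1, §4.2] are made under the standing hypothesis that (A1) fails. In that case $Y=\emptyset$, and our algorithm reduces to Step 1, which is Algorithm 2 of [1].

- Theorem 4.2(a) with $c=w$ gives [1, Theorem 4.7].
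- Lemma 4.3 and Theorem 4.2(b) with $t=1$ give [1, Lemma 4.9] and the solution of $(\mathcal P_2)$ drawn from it.
- If $w$ is positive, write $w=w'+t\mathbf 1$ with $t=\min_e w(e)$. The output for $c=w$ is cheapest by (a) and sparsest by (b) applied to $w'$. This gives [1, Lemma 4.8].

#### 4.2.1. Directed tree

If $G(A)$ is a rooted tree, or any acyclic digraph, each SSCC is a single vertex without a loop. Thus (A2) holds, and again the algorithm reduces to Step 1. Theorem 4.2 gives [1, Proposition 4.13], together with the statement on $(\mathcal P_2)$ whose proof is omitted there.

### 4.3. General case

With $c=w$, Algorithm 1 is Algorithm 3 of [1], and Theorem 4.2(a) gives [1, Theorem 4.15]. With $c=w+\mathbf 1$, the output is within a factor 2 of the optima of both $(\mathcal P_1)$ and $(\mathcal P_1')$.

## 5. Illustrative examples

Both examples have three states and the input-connections $e_i=(u_i,v_i)$ for $i=1,2,3$.

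*Example 1.* Let
$$E_A=\{(v_1,v_2),(v_2,v_1),(v_1,v_3),(v_3,v_1)\},$$
and let $e_1,e_2,e_3$ cost $0,2,1$. The digraph $G(A)$ is strongly connected. Since $v_2$ and $v_3$ have the same single in-neighbour in $G(A)$, every SDR contains $e_2$ or $e_3$.

The SDR $\{e_1,(v_1,v_2),e_3\}$ is cheapest for $w$, but it uses two input-connections. Replacing $e_1$ by $(v_2,v_1)$ removes one of them at no extra cost. This is the exchange used to prove Lemma 4.3. With $c=w+\mathbf 1$ the algorithm returns $\{e_3\}$, which solves all three problems.

*Example 2.* Delete $(v_3,v_1)$ from Example 1, and let $e_1,e_2,e_3$ cost $1,\alpha,1$ with $\alpha>1$. The SSCC $\{v_1,v_2\}$ has a perfect matching and $\Gamma(A)$ has none, so Assumption 4.1 fails.

The minimal feasible sets are $\{e_2\}$ and $\{e_1,e_3\}$. With $c=w$ the algorithm finds $X=\{e_3\}$ and $Y=\{e_1\}$, at total cost 2. Letting $\alpha$ decrease to 1 shows that the factor 2 is sharp for this algorithm. For $\alpha>2$, problems $(\mathcal P_1)$ and $(\mathcal P_2)$ have no common solution.

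## 6. Appendix

*Proof of Theorem 4.2(a).* By construction $F^*$ satisfies (F1) and (F2), so it is feasible. The running time is that of the two routines in §3 and one scan of $E_B$.

Any $F\in\mathcal K$ contains the input-connections of some SDR. It also contains an element of each of the disjoint sets $E_j$. Since $c\ge0$, the choices made in Steps 1 and 2 give
$$c(X)\le c(F)\qquad\text{and}\qquad c(Y)\le c(F).$$
Hence $c(F^*)=c(X)+c(Y)$ is at most $2c(F)$, and is at most $c(F)$ if either summand vanishes.

Under (A1), a perfect matching of $\Gamma(A)$ is an SDR of cost zero, so $c(X)=0$.

Under (A2), $Y=\emptyset$. Indeed, if $X$ missed $E_j$, then $M$ would match the right copy of the source component $\mathcal S_j$ into its left copy, giving a perfect matching of $\mathcal S_j$. ∎

*Proof of Lemma 4.3.* Fix a maximum matching $N$ of $\Gamma(A)$. Among the SDRs that are cheapest for $w$, choose $M_0$ with $|M_0\cap N|$ largest.

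Then $M_0$ saturates the left end $a$ of every edge $(a,b)\in N$. Otherwise, replacing the edge of $M_0$ at $b$ by the free edge $(a,b)$ would give an SDR that costs no more and shares one more edge with $N$.

These left ends are states, so $M_0$ has at least $|N|$ state-connections. No SDR has more than $|N|$ of them, and every SDR has $d$ edges. Hence $M_0$ is cheapest for $\mathbf 1$ as well as for $w$.

If an SDR $M$ is cheapest for $w+t\mathbf 1$, then
$$\big(w(M)-w(M_0)\big)+t\big(\mathbf 1(M)-\mathbf 1(M_0)\big)\le0.$$
Both differences are non-negative, so both are zero. ∎

*Proof of Theorem 4.2(b).* By Lemma 4.3, the SDR chosen in Step 1 is cheapest for $w$ and for $\mathbf 1$. Each element chosen in Step 2 is also cheapest in its $E_j$ for $w$ and for $\mathbf 1$, because $c-w$ and $\mathbf 1$ are constant on $E_j$. The run is therefore a valid run of Algorithm 1 for each of these two costs. Apply (a) to both. ∎
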